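# A Self-Tuning Weighted Gradient-Based Iterative Algorithm for Consistent Coupled Sylvester Matrix Equations and the Deterministic Cost of Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The speed of a weighted gradient-based iterative algorithm depends on relaxation parameters that are usually found by trial. This paper determines the deterministic cost of not knowing them. We consider consistent linear systems of any rank, including the generalized coupled conjugate and transpose Sylvester matrix equations. The weight operator is self-adjoint and depends linearly on $m$ real parameters of either sign. Suppose that a fraction at least $e^{-h}$ of a given convex parameter set places the spectrum of the weighted operator, apart from the null space of the system, in $[1,\kappa]$. Let the solution have norm at most one, let $\kappa\ge 600$ and $\varepsilon\le1/\kappa$, and put $T=\sqrt\kappa\log(1/\varepsilon)$. We propose an algorithm that reaches error $\varepsilon$ with $O(T+h)$ applications of the system operator and its adjoint. We then prove that the optimal worst-case number of applications, for deterministic algorithms in unrestricted dimension, is of exact order $\min\{mT,\ T+h/\log(2+h/T)\}$. The counts assume exact arithmetic and exclude the auxiliary work in the parameter space.

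**Keywords:** coupled Sylvester matrix equations; gradient-based iterative algorithm; relaxation parameters; multipreconditioning; log-concave measure; optimal complexity

**MSC:** 15A24; 65F10; 65F45; 68Q17

## 1. Introduction

Coupled Sylvester matrix equations arise in pole assignment, observer design and the analysis of periodic systems. Their Kronecker forms are usually too large to factor, so they are solved by iterations that use only products with the coefficient matrices.

Ding and Chen [1] introduced the gradient-based iterative (GI) algorithm for real coupled equations. It was extended to conjugated unknowns in [2], and to conjugated and transposed unknowns in [3]. Huang and Ma [4] added relaxation factors. Wu, Huang, Cui and Long [5] considered the equations

$$\sum_{j=1}^{l}\left(A_{ij}X_jB_{ij}+C_{ij}\overline{X_j}D_{ij}+E_{ij}X_j^TF_{ij}+G_{ij}X_j^HH_{ij}\right)=M_i,\quad i=1,\dots,s. \tag{1}$$

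If Equation (1) is written as $L_ix=b_i$, or briefly $Lx=b$, their weighted, relaxed gradient-based iterative (WRGI) algorithm takes the form

$$x_{k+1}=x_k+\sum_{i=1}^s\mu_iL_i^*(b_i-L_ix_k),\qquad \mu_i>0. \tag{2}$$

They optimized the common scale of the $\mu_i$, while the ratios were fixed by hand. As further problems, they proposed a separate step size for each term and a treatment of the different rank cases.

These choices lead to one general question. Let $W_1,\dots,W_m$ be self-adjoint operators on the residual space, and put

$$W(\mu)=\sum_{a=1}^m\mu_aW_a,\qquad S(\mu)=L^*W(\mu)L. \tag{3}$$

In Equation (2), $W_a$ is the projection onto the $a$th equation. If we know a vector $\mu$ for which the spectrum of $S(\mu)$ lies in $[1,\kappa]$, then the conjugate gradient (CG) algorithm needs $O(\sqrt\kappa\log(1/\varepsilon))$ steps, and this order is optimal [6,7]. How many steps are needed if we only know that such a $\mu$ exists?

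For diagonal weights, the best parameters solve a semidefinite program [8]. For nonnegative combinations of positive semidefinite operators, Jambulapati et al. [9] found nearly optimal weights by a randomized method. It uses $\kappa^{3/2}$ products, up to polylogarithmic factors that involve the dimension.

Other methods learn the parameters during the iteration. The cutting-plane search for diagonal step sizes in [10] has the leading term $\sqrt m\,\kappa\log(1/\varepsilon)$, and online scaling [11] attains $\kappa\log(1/\varepsilon)$ asymptotically. For diagonal metrics, an accelerated bound with leading coefficient $\sqrt\kappa+\log(2m)$ and an additive term was recently reported in [12].

For a general family, the multipreconditioned CG algorithm of Bridson and Greif [13] adds $m$ search directions per step; see also [14]. It keeps the CG rate but multiplies the number of products by $m$ (Lemma 4). To our knowledge, no earlier method attains the CG order with only an additive cost for a general family (3), and the optimal cost was not known.

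The main contributions of this paper are the following:

- We construct a self-tuning WRGI (ST-WRGI) algorithm for consistent systems of any rank and any family (3). Each step applies $L$ and $L^*$ once. The number of steps is of the order of the CG bound for a good parameter plus the logarithm of a volume ratio, independently of the dimension (Theorem 1).
- For $\kappa\ge600$ and $\varepsilon\le1/\kappa$, we determine the worst-case number of products for deterministic algorithms, up to absolute constants (Theorem 3). The lower bound already holds for equation weights, provided that negative weights are allowed.
- For Equation (1), the algorithm matches, up to a constant factor and a start-up cost, every bounded choice of termwise step sizes that makes the iteration a contraction in the Frobenius norm (Corollary 2).

The algorithm combines two earlier ideas. One is an error bound of Gauss–Radau type [15], related to the potentials of geometric descent [16,17]. The other is the center-of-gravity method [18], which rests on Grünbaum's inequality [19]. Our search directions depend nonlinearly on $\mu$, so that inequality does not apply. Lemma 6, which replaces it, is the main new step.

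Section 2 collects notation and known results. Section 3 presents the algorithm, its convergence analysis and the lower bound. Section 4 gives examples, and Section 5 concludes the paper.

## 2. Preliminaries

Let $L:\mathcal X\to\mathcal Y$ be a linear map between finite-dimensional real inner product spaces, and let $b\neq0$ lie in its range. For Equation (1), we use the inner product $\operatorname{Re}\operatorname{tr}(X^HY)$, summed over the blocks. The following notation is used:

- $\mathcal X_0$ is the range of $L^*$;
- $x^*\in\mathcal X_0$ is the minimum-norm solution of $Lx=b$;
- $S_a=L^*W_aL$, and the norm of an operator is its spectral norm;
- $\mathcal K\subset\mathbb R^m$ is a compact convex set with nonempty interior;
- $\mathbb E$ is the mean and $\|g\|_r=(\mathbb E|g|^r)^{1/r}$, for the probability measure under discussion.

All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

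**Definition 1.** *A vector $\mu$ is $\kappa$-admissible if $\|x\|^2\le\langle x,S(\mu)x\rangle\le\kappa\|x\|^2$ for all $x\in\mathcal X_0$. The convex set of $\kappa$-admissible vectors in $\mathcal K$ is denoted by $\mathcal G$.*

**Definition 2.** *A sweep is one product with $L^*$ followed by one product with $L$, at arbitrary vectors. Consider all systems, of all dimensions, with $m$ parameters, $\|x^*\|\le1$ and $\operatorname{vol}\mathcal G\ge e^{-h}\operatorname{vol}\mathcal K$. We denote by $\mathcal N(\kappa,m,h,\varepsilon)$ the least number of sweeps within which some deterministic algorithm returns $x$ with $\|x-x^*\|\le\varepsilon$ on every such system. The algorithm is given $b$, $W_1,\dots,W_m$, $\mathcal K$, $\kappa$, $h$ and $\varepsilon$. It accesses $L$ only through sweeps.*

**Lemma 1** ([20]). *Let $Q\subset\mathbb R^m$ be compact and convex. Let $g_1,g_2$ be bounded lower semicontinuous functions on $Q$ with positive integrals. Then there are affine maps $\mu:[0,1]\to Q$ and $\ell:[0,1]\to[0,\infty)$ such that*

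$$\int_0^1g_j(\mu(t))\,\ell(t)^{m-1}dt>0,\qquad j=1,2.$$

This is the localization lemma, which is stated in [20] for integrable lower semicontinuous functions on $\mathbb R^m$. To obtain the above form, replace $g_j$ by $\min\{g_j,0\}$ on $\partial Q$ and by zero outside $Q$, and intersect the resulting segment with $Q$.

The next three lemmas are standard in substance. We include their short proofs.

**Lemma 2.** *If $\Psi$ is positive and concave on a convex set carrying a log-concave probability density, then $\|\Psi\|_2\le\sqrt2\,\mathbb E\Psi$.*

**Proof.** Marginals of log-concave functions are log-concave [21]. Hence $G(t)=\mathbb P(\Psi>t)$ is log-concave. As $G(0)=1$, we have $G(t+u)\le G(t)G(u)$ for $t,u\ge0$. Integration gives $\frac12\mathbb E\Psi^2\le(\mathbb E\Psi)^2$. □

**Lemma 3.** *Let $\varphi$ be a smooth positive log-concave density on an open interval $\mathcal J$, with median $0$ and $\varphi(0)=1$. Let $F$ be its distribution function, and put $\sigma=\min\{F,1-F\}$. Then*

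$$2\sigma\le\varphi\le2,\qquad|\varphi'(0)|\le2,\qquad\operatorname{dist}(t,\partial\mathcal J)\ge\frac{\sigma(t)}2,\qquad|t|\le\frac12\log\frac1{2\sigma(t)}.$$

**Proof.** The function $\varphi\circ F^{-1}$ has derivative $(\log\varphi)'\circ F^{-1}$. It is therefore concave and positive on $(0,1)$, with value $1$ at $1/2$. This gives the first two assertions. The last two follow by integrating $dt=dF/\varphi$. □

**Lemma 4.** *Suppose that a $\kappa$-admissible vector exists. Let $V_0=\{0\}$ and $V_{k+1}=V_k+\operatorname{span}\{S_1e_k,\dots,S_me_k\}$, where $e_k$ is the component of $x^*$ orthogonal to $V_k$. Then $n\|e_{k+n}\|\le\sqrt\kappa\,\|e_k\|$. Each step can be carried out with $m$ sweeps.*

**Proof.** We use the argument of Nemirovsky and Yudin [18]. Let $S=S(\mu)$ with $\mu$ admissible. Since $Se_j\in V_{j+1}$, the $e_j$ are mutually $S$-orthogonal. Also, when $e_j\ne0$,

$$\|e_j\|^2-\|e_{j+1}\|^2\ge\frac{\langle e_j,Se_j\rangle^2}{\|Se_j\|^2}\ge\frac{\langle e_j,Se_j\rangle}{\kappa}.$$

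For $u=e_k+\dots+e_{k+n-1}$ we have $\langle u,e_{k+n}\rangle=n\|e_{k+n}\|^2$. Hence

$$n^2\|e_{k+n}\|^2\le\|u\|^2\le\langle u,Su\rangle\le\kappa\|e_k\|^2.$$

The vector $Le_k$ is the current residual. The projections are computable because $\langle x^*,L^*g\rangle=\langle b,g\rangle$. □

## 3. The Self-Tuning WRGI (ST-WRGI) Algorithm and Its Convergence Analysis

We first attach an error bound to every parameter vector. Let $V\subseteq\mathcal X_0$ be a subspace, let $x_V$ be the orthogonal projection of $x^*$ onto $V$, and put $e=x^*-x_V$ and $r=b-Lx_V=Le$. For $v\in V$, define

$$q_\mu(v)=\langle e+v,S(\mu)(e+v)\rangle-\|v\|^2=\langle r+Lv,W(\mu)(r+Lv)\rangle-\|v\|^2, \tag{4}$$

and let $\Psi_V(\mu)=\inf_{v\in V}q_\mu(v)$. The second expression in Equation (4) does not involve the unknown solution. Since $q_\mu(v)$ is affine in $\mu$, the function $\Psi_V$ is concave.

Let $\Omega_V$ be the set of all $\mu$ in the interior of $\mathcal K$ such that

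$$\Psi_V(\mu)>0\quad\text{and}\quad\|v\|^2<\langle v,S(\mu)v\rangle<\kappa\|v\|^2\quad\text{for }0\ne v\in V.$$

This set is bounded, open and convex. On it, $q_\mu$ has a unique minimizer $v_\mu$, which depends smoothly on $\mu$. We put

$$z_\mu=S(\mu)(e+v_\mu)-v_\mu .$$

For a fixed exponent $p\ge1$, define

$$Z_V=\int_{\Omega_V}\Psi_V(\mu)^p\,d\mu,\qquad d\pi_V=Z_V^{-1}\Psi_V(\mu)^p\,d\mu\quad\text{on }\Omega_V. \tag{5}$$

The probability measure $\pi_V$ is log-concave. The algorithm takes the mean of $z_\mu$ under $\pi_V$ as its next search direction.

---

**Algorithm 1: The ST-WRGI algorithm**

**Step 1:** Given $\mathcal K$, $\kappa$ and $p$, set $k=0$, $x_0=0$, $r_0=b$ and $V_0=\{0\}$.

**Step 2:** If $r_k=0$, or the prescribed number of steps has been made, stop.

**Step 3:** With $V=V_k$, compute

$$g_k=\int W(\mu)(r_k+Lv_\mu)\,d\pi_V(\mu).$$

Let $\bar z$ be the component of $L^*g_k$ orthogonal to $V_k$. Put $w_k=\bar z/\|\bar z\|$ and $\xi_k=\langle r_k,g_k\rangle/\|\bar z\|$.

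**Step 4:** Compute and store $Lw_k$. Set

$$x_{k+1}=x_k+\xi_kw_k,\qquad r_{k+1}=r_k-\xi_kLw_k,\qquad V_{k+1}=V_k\oplus\mathbb Rw_k.$$

Increase $k$ by one and return to Step 2.

---

**Remark 1.** *Each step uses one sweep. The integral depends only on the Gram matrices of $b,Lw_0,\dots,Lw_{k-1}$ with respect to $W_1,\dots,W_m$. These are $m$ matrices of order $k+1$. For equation weights, a step requires the same products with the coefficient matrices as a step of Equation (2).*

**Lemma 5.** *Assume that $e\ne0$ and $\operatorname{vol}\mathcal G>0$.*

*(i) $Z_V\ge\|e\|^{2p}\operatorname{vol}\mathcal G$.*

*(ii) On $\Omega_V$, we have $z_\mu\perp V$ and $\langle e,z_\mu\rangle=\Psi_V(\mu)$. The function $\|z_\mu\|^{3/2}$ is integrable.*

*(iii) Let $w\in\mathcal X_0$ be a unit vector orthogonal to $V$. Put $V'=V\oplus\mathbb Rw$, $\xi=\langle e,w\rangle$ and $y(\mu)=\langle w,z_\mu\rangle$. Then $\Omega_{V'}\subseteq\Omega_V$, and on $\Omega_{V'}$,*

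$$\Psi_{V'}\le\Psi_V-\max\{\xi^2,\ y^2/\kappa\}. \tag{6}$$

**Proof.** (i) For $\mu\in\mathcal G$, we have $q_\mu(v)\ge\|e+v\|^2-\|v\|^2=\|e\|^2$. If $\mu$ is interior to $\mathcal G$, then $(1\pm t)\mu\in\mathcal G$ for small $t$, so the inequalities in Definition 1 are strict for $x\neq0$. Thus the interior of $\mathcal G$ lies in $\Omega_V$.

(ii) The optimality condition for $v_\mu$ is $z_\mu\perp V$. Hence $\langle e,z_\mu\rangle=\langle e+v_\mu,z_\mu\rangle=q_\mu(v_\mu)$.

Integrability is clear if $V=\{0\}$. Otherwise, $\langle v_\mu,(S(\mu)-I)v_\mu\rangle=q_\mu(0)-\Psi_V(\mu)$ is bounded on $\Omega_V$. The least eigenvalue of the form $S(\mu)-I$ on $V$ is positive and concave in $\mu$. It is therefore at least a positive multiple of $\operatorname{dist}(\mu,\partial\Omega_V)$. So $\|z_\mu\|^{3/2}$ is bounded by a multiple of $\operatorname{dist}(\mu,\partial\Omega_V)^{-3/4}$, which is integrable.

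(iii) The error belonging to $V'$ is $e-\xi w$. For $\mu\in\Omega_{V'}$, the trial vector $v_\mu+(\tau+\xi)w$ gives

$$\Psi_{V'}(\mu)\le\Psi_V(\mu)+2\tau y(\mu)+\kappa\tau^2-(\tau+\xi)^2.$$

Taking $\tau=0$ and $\tau=-y(\mu)/\kappa$ proves Equation (6). In particular, $\Psi_V(\mu)>0$. □

By Lemma 5, the vector in Step 3 is $\bar z=\mathbb Ez_\mu$, and $\langle e,\bar z\rangle=\mathbb E\Psi_V>0$. Thus the algorithm is well defined, $\xi_k=\langle e,w_k\rangle$, and $x_k=x_{V_k}$.

For a single parameter vector, the choice $w=z_\mu/\|z_\mu\|$ gives $\xi y=\Psi_V$. Equation (6) then reduces $\Psi_V$ by the factor $1-1/\sqrt\kappa$. For the mean direction, $\xi y$ equals $\Psi_V$ only on average, and this average might come from a very small set of parameters. The following lemma shows that $Z_V$ decreases in that case as well.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. In the setting of Lemma 5(iii), suppose that $\theta=Z_{V'}/Z_V>0$. Then, with respect to $\pi_V$,*

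$$\|\xi y\|_{3/2}\le\frac{C_0\sqrt\kappa}{\theta^2p}\,\|\Psi_V\|_{3/2}. \tag{7}$$

**Proof.** Write $\Psi=\Psi_V$ and $f=\Psi^p$. Let $\tilde f=\Psi_{V'}^p$ on $\Omega_{V'}$ and $\tilde f=0$ elsewhere. Then $\tilde f$ is lower semicontinuous, $0\le\tilde f\le f$ and $\theta\le1$.

*Reduction to a segment.* Put $B=C_0\sqrt\kappa/(\theta^2p)$, and suppose that Equation (7) fails. Then the functions

$$\tilde f-\tfrac\theta2f,\qquad f\cdot\left(|\xi y|^{3/2}-(B\Psi)^{3/2}\right)$$

have positive integrals over $\Omega_V$, and hence over some compact convex subset. Lemma 1 gives a segment $\mu(t)\in\Omega_V$ and a log-concave probability density $\varphi(t)$, proportional to $\Psi(\mu(t))^p\ell(t)^{m-1}$, for which

$$\mathbb E(\tilde f/f)>\theta/2,\qquad\|\xi y\|_{3/2}>B\|\Psi\|_{3/2}. \tag{8}$$

From now on, all means refer to $\varphi$, and we write $\Psi(t)$, $S(t)$, $v_t$ and $y(t)$. After an affine change of $t$, Lemma 3 applies on an interval $\mathcal J\supseteq(-1/4,1/4)$. Put

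$$\psi=\Psi(0),\qquad\lambda(t)=1+\log\frac1{2\sigma(t)},\qquad\lambda_0=1+\log\frac8\theta,$$

and let $|v|_t^2=\langle v,(S(t)-I)v\rangle$ for $v\in V$. We shall use the fact that a nonnegative affine function $a$ on $\mathcal J$ satisfies

$$a(t')\le\left(1+\frac{|t'-t|}{\operatorname{dist}(t,\partial\mathcal J)}\right)a(t). \tag{9}$$

*The minimizer varies little.* The affine function $\Lambda(t)=q_{\mu(t)}(v_0)$ satisfies

$$\Lambda(t)-\Psi(t)=|v_t-v_0|_t^2.$$

It is therefore the tangent of $\Psi$ at $0$. By Equation (9) and Lemma 3,

$$\Psi(t)\le\Lambda(t)\le(1+4|t|)\psi\le2\lambda(t)\psi. \tag{10}$$

The function $\varphi\cdot(\Lambda/\Psi)^p$ is proportional to $\Lambda^p\ell^{m-1}$, so it is log-concave. At $0$ it has the same value and derivative as $\varphi$. It is thus at most $e^{2|t|}\le1/(2\sigma)$. Since $\varphi\ge2\sigma$, we obtain $(\Lambda/\Psi)^p\le(2\sigma)^{-2}$. Consequently,

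$$|v_t-v_0|_t^2=\Lambda-\Psi\le\Lambda\log\frac\Lambda\Psi\le\frac{4\lambda(t)^2\psi}p. \tag{11}$$

*Two reference points.* By Equation (8), the event $\tilde f/f>\theta/4$ has probability greater than $\theta/4$. The event $\sigma<\theta/16$ has probability $\theta/8$. Since $\varphi\le2$, there are points $t_1,t_2$ such that

$$t_2-t_1\ge\theta/16,\qquad\sigma(t_j)\ge\theta/16,\qquad\tilde f(t_j)>\theta f(t_j)/4.$$

In particular, $\lambda(t_j)\le\lambda_0$ and $\mu(t_j)\in\Omega_{V'}$. At these points, $\Psi-\Psi_{V'}\le\Psi\log(4/\theta)/p$. Equations (6) and (10) therefore give

$$\max\{\xi^2,\ y(t_j)^2/\kappa\}\le2\lambda_0^2\psi/p. \tag{12}$$

The form $S(t_j)-I$ is positive definite on $V'$, and $w\perp V$. By the Cauchy–Schwarz inequality,

$$|\langle w,S(t_j)v\rangle|\le\sqrt\kappa\,|v|_{t_j},\qquad v\in V. \tag{13}$$

*Extrapolation.* Fix $t\in\mathcal J$, and write $\lambda=\lambda(t)$ and $\sigma=\sigma(t)$. Lemma 3 gives $|t-t_j|\le\lambda\lambda_0$. Hence $S(t)=c_1S(t_1)+c_2S(t_2)$ with $|c_j|\le16\lambda\lambda_0/\theta$. Moreover, Equation (9) gives $|v|_{t_j}^2\le(3\lambda\lambda_0/\sigma)|v|_t^2$. Now

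$$y(t)=\langle w,S(t)(e+v_t)\rangle=\sum_{j=1}^2c_j\left(y(t_j)+\langle w,S(t_j)(v_0-v_{t_j})\rangle+\langle w,S(t_j)(v_t-v_0)\rangle\right).$$

By Equations (11)–(13),

$$|y(t)|\le\frac{32\lambda\lambda_0}\theta\left(\sqrt2\lambda_0+2\lambda_0+2\lambda\sqrt{\frac{3\lambda\lambda_0}\sigma}\right)\sqrt{\frac{\kappa\psi}p}.$$

Using Equation (12) once more, we obtain

$$|\xi y(t)|\le320\,\frac{\lambda_0^3}\theta\cdot\frac{\lambda^{5/2}}{\sigma^{1/2}}\cdot\frac{\sqrt\kappa}p\,\psi.$$

The variable $\sigma$ is uniform on $(0,1/2)$, so $\|\lambda^{5/2}\sigma^{-1/2}\|_{3/2}$ is a finite absolute constant. Also, $\lambda_0^3=O(1/\theta)$.

Finally, concavity gives $\Psi(t)\ge\psi/2$ for $|t|\le1/8$. By Lemma 3, this event has probability at least $1-e^{-1/4}$. Hence $\psi=O(\|\Psi\|_{3/2})$, and

$$\|\xi y\|_{3/2}=O\left(\frac{\sqrt\kappa}{\theta^2p}\right)\|\Psi\|_{3/2}.$$

This contradicts Equation (8) when the absolute constant $C_0$ is large enough. □

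We can now state the convergence theorem. Put $\nu_0=\max\{2,9C_0^2\}$.

**Theorem 1.** *Suppose that $Lx=b$ is consistent and $\operatorname{vol}\mathcal G\ge e^{-h}\operatorname{vol}\mathcal K$. Let $\beta=\max_{\mu\in\mathcal K}\langle b,W(\mu)b\rangle$, and take $p=\nu\sqrt\kappa$ with $\nu\ge\nu_0$. Then the iterates of Algorithm 1 satisfy*

$$\|x_k-x^*\|^2\le\beta\exp\left(\frac{4h-k\log\nu}{4\nu\sqrt\kappa}\right). \tag{14}$$

**Proof.** At every step, $\mathbb E(\xi y)=\xi\|\bar z\|=\langle e,\bar z\rangle=\mathbb E\Psi_V$. Lemma 2 therefore implies

$$\|\xi y\|_{3/2}\ge\tfrac13\|\Psi_V\|_{3/2}. \tag{15}$$

By Lemma 6, $\theta^2\le3C_0/\nu\le\nu^{-1/2}$. This means that

$$Z_{V_{k+1}}\le\nu^{-1/4}Z_{V_k}. \tag{16}$$

Initially, $Z_{V_0}\le\beta^p\operatorname{vol}\mathcal K$. Lemma 5(i) now gives $\|x_k-x^*\|^{2p}\le e^h\nu^{-k/4}\beta^p$, which is Equation (14). □

Exact integration is not essential. A polynomial number of samples suffices.

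**Theorem 2.** *Under the assumptions of Theorem 1, replace the integral in Step 3 by the average over $N\ge(32m(k+1))^3$ independent samples from $\pi_{V_k}$. Then, for every $k$, the error bound in Equation (14) is reached after at most $2k$ steps in expectation.*

**Proof.** Consider a step with $\dim V=k$. The vector $z_\mu$ is the projection of $S(\mu)(e+v_\mu)$ onto $V^\perp$. Hence the functions $\mu\mapsto\langle\zeta,z_\mu\rangle$, $\zeta\in\mathcal X$, form a subspace $\mathcal F$ of $L^{3/2}(\pi_V)$ of dimension at most $m(k+1)$. It contains $\Psi_V$ and every possible $\xi y$.

Choose an Auerbach basis $(\phi_j)$ of $\mathcal F$. Thus $\|\phi_j\|_{3/2}=1$, and the coordinates of any $\phi\in\mathcal F$ have modulus at most $\|\phi\|_{3/2}$. Let $\mathbb E_N$ denote the sample average.

Independent centered variables satisfy $\mathbb E|\sum Y_i|^{3/2}\le2\sum\mathbb E|Y_i|^{3/2}$ [22]. Therefore $|\mathbb E_N\phi_j-\mathbb E\phi_j|$ has expectation at most $4N^{-1/3}$. By Markov's inequality, with probability at least $1/2$,

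$$|\mathbb E_N\phi-\mathbb E\phi|\le\tfrac14\|\phi\|_{3/2}\qquad\text{for all }\phi\in\mathcal F.$$

The sampled direction satisfies $\mathbb E_N(\xi y)=\mathbb E_N\Psi_V$. On the above event, Lemma 2 gives

$$\tfrac54\|\xi y\|_{3/2}\ge\left(\tfrac1{\sqrt2}-\tfrac14\right)\|\Psi_V\|_{3/2},$$

which implies Equation (15). So Equation (16) holds at each step with conditional probability at least $1/2$. By Lemma 5(iii), $Z_V$ never increases. The assertion follows. □

Polynomial-time methods for approximate sampling from log-concave densities are given in [23]. We next determine the optimal number of sweeps.

**Theorem 3.** *Let $\kappa\ge600$, $0<\varepsilon\le1/\kappa$, $m\ge1$ and $h\ge0$. With $T=\sqrt\kappa\log(1/\varepsilon)$,*

$$\mathcal N(\kappa,m,h,\varepsilon)=\Theta\left(\min\left\{mT,\ T+\frac h{\log(2+h/T)}\right\}\right). \tag{17}$$

*The lower bound holds even for uniquely solvable systems of $m$ equations in which the parameters are real equation weights.*

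**Proof.** *Upper bound.* Lemma 4 gives $O(mT)$ sweeps. For the other bound, intersect $\mathcal K$ with $\{\mu:\langle b,W(\mu)b\rangle\le\kappa\}$. This retains $\mathcal G$, since $\|x^*\|\le1$, and it makes $\beta\le\kappa\le1/\varepsilon$. By Theorem 1, it suffices that $k\log\nu\ge4h+12\nu T$. Take $\nu=\nu_0+h/T$.

For the lower bound, we build the system while the algorithm runs, using the resisting-oracle method of [6,18].

*Step 1: A family of quadratic forms.* Fix an integer $n\ge1$, and put

$$J=\lfloor T/48\rfloor+1,\qquad N=nJ,\qquad\rho=1-12/\sqrt\kappa\ge1/2.$$

Divide the indices $t=0,\dots,N-1$ into $J$ groups, writing $t=jn+i$ with $0\le i<n$. Let $\gamma_0,\dots,\gamma_{J-1}$ be proportional to $\rho^{2j}$, with sum one. Define

$$\omega_i=1-\frac i{2n}\quad(0\le i<n),\qquad\omega_n=0,\qquad\delta_{jn+i}=\gamma_j(\omega_i-\omega_{i+1}).$$

The $\delta_t$ in group $j$ sum to $\gamma_j$, and the last of them is at least $\gamma_j/2$.

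Let $(f_t)$ be the standard basis of $\mathbb R^N$, and put $e_t=\sum_{u\ge t}\sqrt{\delta_u}f_u$. The $e_t$ form a basis, and $\|e_0\|=1$. For $x=\sum c_te_t$, write $P_t=c_0+\dots+c_t$ and $P_{-1}=0$. Then $\|x\|^2=\sum\delta_tP_t^2$. Set

$$\mathcal E=\sum_{j,i}\delta_{jn+i}(P_{jn+i}-P_{jn-1})^2,\qquad\Sigma^2=\sum_j\gamma_jP_{jn+n-1}^2\le2\|x\|^2.$$

Since $\sum_j\gamma_jP_{jn-1}^2\le\rho^2\Sigma^2$, the triangle inequality gives

$$\left|\sqrt{\mathcal E}-\|x\|\right|\le\rho\Sigma,\qquad\Sigma\le\sqrt{2\mathcal E}+\rho\Sigma.$$

It follows that

$$\tfrac12(1-\rho)^2\|x\|^2\le\mathcal E\le6\|x\|^2. \tag{18}$$

Let $g_0,\dots,g_{N-1}$ be linear forms on $\mathbb R^{2n}$, to be chosen below. Define a symmetric matrix $\Gamma(\eta)=\sum_{a=1}^{2n}\eta_a\Gamma_a$ by

$$\langle e_t,\Gamma(\eta)e_u\rangle=\begin{cases}\frac\kappa{18}\gamma_j\,g_{\max\{t,u\}}(\eta),&t,u\text{ both in group }j,\\0,&\text{otherwise.}\end{cases} \tag{19}$$

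The form $\frac{18}\kappa\langle x,\Gamma(\eta)x\rangle$ is obtained from $\mathcal E$ by replacing $\omega_i$, for $i<n$, with $g_{jn+i}(\eta)$ in group $j$. Suppose that

$$|g_{jn+i}(\eta)-\omega_i|\le\frac1{8n}\qquad\text{for all }j,i. \tag{20}$$

Since $\omega_i-\omega_{i+1}\ge1/(2n)$, this form then lies between $\mathcal E/2$ and $3\mathcal E/2$. By Equation (18), the spectrum of $\Gamma(\eta)$ lies in $[2,\kappa/2]$.

*Step 2: Choice of the linear forms.* The $t$th sweep will produce a vector $\chi_t\in\mathbb R^{2n}$ before $g_t$ has to be chosen. We construct nested cubes $Q_j$ with centers $o_j$ and half-widths $R_j=(24n^2)^{-j}$, starting from $Q_0=[-1,1]^{2n}$.

In group $j$, choose a unit vector $\zeta_i$ orthogonal to

$$o_j,\quad\zeta_0,\dots,\zeta_{i-1},\quad\chi_{jn+1},\dots,\chi_{jn+i}.$$

These are at most $2n-1$ conditions. Put

$$g_{jn+i}(\eta)=\frac{2\sqrt n}{R_j}\langle\zeta_i,\eta\rangle,\qquad o_{j+1}=o_j+\frac{R_j}{2\sqrt n}\sum_{i<n}\omega_i\zeta_i.$$

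Then $g_{jn+i}(o_{j+1})=\omega_i$. Also, $\|o_{j+1}-o_j\|\le R_j/2$, so $Q_{j+1}\subset Q_j$. On $Q_{j+1}$, the form $g_{jn+i}$ differs from $\omega_i$ by at most $2\sqrt2\,n/(24n^2)<1/(8n)$. Hence Equation (20) holds throughout $Q_J$.

*Step 3: The equations.* Assume that $m\ge2n+2$, and number the equations from $0$. Let $\hat S_0$ be the positive definite matrix for which the $e_t$ are $\hat S_0$-orthonormal. The coefficients of the $g_t$ have a bound that is known in advance. We can therefore fix $c>0$ in advance so that

$$\hat S_a=c\hat S_0+\Gamma_a,\qquad a=1,\dots,2n,$$

are positive definite.

Let $U:\mathbb R^N\to\mathbb R^{4N}$ be an isometry, and let $B_a:\mathbb R^N\to\mathbb R^{4N}$ satisfy $B_a^*B_a=\hat S_a$. Define

$$L_a=B_aU^*\quad(0\le a\le2n),\qquad L_{2n+1}=I-UU^*,\qquad x^*=Ue_0,$$

and let any further equations be zero. The system is uniquely solvable.

Write $\eta=(\mu_1,\dots,\mu_{2n})$. Let $\mathcal K$ be given by

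$$\eta\in Q_0,\qquad\Big|\mu_0+c\sum_{a=1}^{2n}\mu_a\Big|\le\|\hat S_0\|^{-1},\qquad\mu_a\in[1,2]\quad(a>2n).$$

For $\mu\in\mathcal K$, the matrix $\sum_{a\le2n}\mu_a\hat S_a$ differs from $\Gamma(\eta)$ by at most one in norm. Thus every $\mu\in\mathcal K$ with $\eta\in Q_J$ is $\kappa$-admissible, and

$$\log(\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal G)\le2nJ\log(24n^2). \tag{21}$$

*Step 4: Answering the sweeps.* For each $a\le2n$, we define $B_ae_t$ as a combination of orthonormal vectors $d_{a,0},\dots,d_{a,t}$. The coefficients come from the Cholesky factor of $[\langle e_t,\hat S_ae_u\rangle]$, so they depend only on $g_0,\dots,g_t$.

After $k$ sweeps, we shall have fixed $g_t$ and $d_{a,t}$ for $t\le k$, and $Uf_t$ for $t<k$. For $k=0$, this determines $b$. Each new $d_{a,t}$ is chosen orthogonal to block $a$ of all vectors submitted to $L^*$ so far. Each new $Uf_t$ is chosen orthogonal to block $2n+1$ of those vectors, and to all vectors submitted to $L$ so far. The dimension $4N$ leaves room for these choices.

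Suppose that sweep $k+1$ submits $y=(y_a)$ to $L^*$. The projection of $y_a$ onto the range of $B_a$ is $B_au_a$, where $u_a\in\operatorname{span}\{e_0,\dots,e_k\}$ is already determined. Hence

$$L^*y=Uz+(I-UU^*)y_{2n+1},\qquad z=\sum_{a=0}^{2n}\hat S_au_a,$$

and the second term is already determined.

For $1\le a\le2n$, let entry $a$ of $\chi_{k+1}$ be the sum of the coefficients of $u_a$ over the group containing $k+1$. This vector is zero if $k+1$ begins a group.

Now let $t>k$. By Equation (19), $\langle e_t,z\rangle$ is a multiple of $g_t(\chi_{k+1})$ if $t$ lies in that group, and it is zero otherwise. By Step 2, it vanishes in both cases. Thus $z\in\operatorname{span}\{f_0,\dots,f_k\}$, and $z$ is determined by the known numbers $\langle e_t,z\rangle$, $t\le k$.

We now fix $Uf_k$, $g_{k+1}$ and the $d_{a,k+1}$, and return $L^*y$. The next vector $x$ submitted to $L$ satisfies

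$$U^*x\in\operatorname{span}\{f_0,\dots,f_k\}\subseteq\operatorname{span}\{e_0,\dots,e_{k+1}\}.$$

So $Lx$ is determined as well.

*Step 5: The error.* Suppose that the algorithm returns $\hat x$ after $k\le n(J-1)$ sweeps. Complete the construction with $\chi_t=0$ for $t>k$, and with $Uf_t\perp\hat x$ for $t\ge k$. Since $\rho^2\ge e^{-48/\sqrt\kappa}$ and $1-\rho^2>\varepsilon$,

$$\|\hat x-x^*\|^2\ge\|e_k\|^2\ge\gamma_{J-1}\ge(1-\rho^2)\rho^{2(J-1)}>\varepsilon^2.$$

Hence more than $n\lfloor T/48\rfloor$ sweeps are necessary.

It remains to choose $n$. Let $n^*=\min\{m,\ (h/T)/\log(2+h/T)\}$. The minimum in Equation (17) is at most $(1+n^*)T$.

If $n^*\ge4$, take $n=\lfloor n^*/4\rfloor$. Then $2n+2\le m$, $J\le T/24$ and $24n^2\le(2+h/T)^5$. The right-hand side of Equation (21) is therefore at most $h$, and the lower bound follows.

If $n^*<4$, only the classical lower bound of order $T$ is needed. It follows from the same construction with $n=1$ and $g_t\equiv1$. Use a single nonzero equation that stacks $BU^*$ and $I-UU^*$, where $B^*B=\Gamma$, and take $\mathcal K=[1,2]^m$. Every parameter vector is then admissible. Step 4 applies because the $e_t$ are $\Gamma$-orthogonal. □

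**Remark 2.** *Every real-linear map on $\mathbb C^{2N}$ has the form $X\mapsto AX+C\overline X$. The systems in the lower bound are therefore instances of Equation (1). Theorem 3 also shows that the multipreconditioned method in Lemma 4 has optimal order when no bound on $h$ is available.*

The volume ratio can be replaced by a bound on the size of the parameters. The normalization below only requires upper bounds for the norms. For Equation (1), these follow from the norms of the coefficient matrices.

**Corollary 1.** *Let $Lx=b$ be consistent, let $\|S_a\|\le1$ for all $a$, and let $0<\varepsilon<1$. Suppose that some $\mu^*\in[-R,R]^m$ is $\kappa$-admissible. Run Algorithm 1 with $\mathcal K=[-3R,3R]^m$, with $3\kappa$ in place of $\kappa$, and with $\nu=\nu_0$. Then $\|x_k-x^*\|\le\varepsilon\|x^*\|$ after*

$$O\left(\sqrt\kappa\log\frac{3mR}\varepsilon+m\log(3mR)\right) \tag{22}$$

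*steps.*

**Proof.** We have $1\le\|S(\mu^*)\|\le mR$. The cube with center $2\mu^*$ and half-width $1/m$ therefore lies in $\mathcal K$, and its points are $3\kappa$-admissible. Apply Theorem 1 with $h=m\log(3mR)$ and $\beta\le3mR\|x^*\|^2$. □

**Remark 3.** *The value of $\kappa$ need not be known. Make runs of $1,2,4,\dots$ steps, each with the largest $\kappa$ that Equation (22) allows, and abandon a run if $\Omega_V$ becomes empty. Keep the iterate of largest norm, which has the smallest error because $\|x^*-x_V\|^2=\|x^*\|^2-\|x_V\|^2$. This multiplies the bound by at most four.*

We finally consider the termwise step sizes proposed in [5]. Let $\mathcal T_a:\mathcal X\to\mathcal Y$, $a=1,\dots,4sl$, be the individual terms of Equation (1), so that $L=\sum\mathcal T_a$. The iteration is

$$x_{k+1}=x_k+\mathcal M_\alpha(b-Lx_k),\qquad\mathcal M_\alpha=\sum_a\alpha_a\mathcal T_a^*.$$

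Its iteration operator need not be self-adjoint.

**Corollary 2.** *Let Equation (1) be consistent and scaled so that $\|L\|\le1$ and $\|\mathcal T_a\|\le1$. Let $R\ge1$, $0<\gamma\le1$ and $0<\varepsilon<1$. Suppose that some real step sizes with $|\alpha_a|\le R$ satisfy $\|I-\mathcal M_\alpha L\|\le1-\gamma$. Put $m=2sl(4s+1)$. Without knowing $\alpha$, Algorithm 1 with a suitable family (3) reaches relative error $\varepsilon$ after*

$$O\left(\frac1\gamma\log\frac{mR}{\gamma\varepsilon}+m\log\frac{mR}\gamma\right)$$

*steps. Each step applies every term and every adjoint twice.*

**Proof.** Use the operators $W_{ab}=\frac12(\mathcal T_a\mathcal T_b^*+\mathcal T_b\mathcal T_a^*)$, where $a\le b$ are terms involving the same unknown. There are $m$ of them, and $\|L^*W_{ab}L\|\le1$.

The singular values of $\mathcal M_\alpha L$ lie in $[\gamma,2]$. Hence the weight $\gamma^{-2}\mathcal M_\alpha^*\mathcal M_\alpha$ is $4\gamma^{-2}$-admissible. It is a combination of the $W_{ab}$ with coefficients of modulus at most $2R^2/\gamma^2$. Corollary 1 gives the count.

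If the images of $b$ and of each $Lw_k$ under the $\mathcal T_a^*$ are stored, the Gram matrices require only inner products. Forming $g_k$ then takes one application of each $\mathcal T_a$. □

## 4. Examples

The following examples are worked out analytically. The first two show that parameters outside the positive weights of Equation (2) can be better by an arbitrarily large factor.

**Example 1.** Consider $A_1X=M_1$ and $A_2X=M_2$. Let $A_2$ be Hermitian and singular with norm one, and let $A_1=(A_2^2+\tau I)^{1/2}$ with $0<\tau<1/2$. Every positive choice of weights gives a condition number of at least $1+1/\tau$. The weights $(1/\tau,-1/\tau)$ give the identity. By Corollary 1, after normalization, the ST-WRGI algorithm solves a consistent system of this form in $O(\log(1/(\tau\varepsilon)))$ steps.

**Example 2.** Consider the single equation $AX+C\overline X=M$. Let $A$ and $C$ be nonnegative diagonal matrices with $\|A\|=1$ and $A^2-C^2=\tau I$, where $0<\tau<1/2$. The singular values of $L$ are $a_{ii}\pm c_{ii}$, so $L^*L$ has condition number at least $\tau^{-2}$. An equation weight cannot change this.

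With the step sizes $1/\tau$ and $-1/\tau$ for the two terms, however,

$$\mathcal M_\alpha LX=\tau^{-1}\left(A(AX+C\overline X)-C(A\overline X+CX)\right)=X.$$

Corollary 2 gives $O(\log(1/(\tau\varepsilon)))$ steps.

**Example 3.** Let $Hx=b$ be a real symmetric positive definite system, and let $W_1,\dots,W_m$ be any symmetric matrices. Give $\mathcal X$ the inner product $u^THv$, and give $\mathcal Y$ the Euclidean one. Then $L=H$, $L^*=I$ and $S(\mu)=W(\mu)H$. Algorithm 1 uses one product with $H$ and one with each $W_a$ per step. Under the assumptions of Corollary 1, it competes in the energy norm with every admissible preconditioner $\sum\mu_aW_a$. In the number of products with $H$, the factor $m$ of Lemma 4 is replaced by the additive terms in Equation (22).

## 5. Concluding Remarks

For consistent systems with self-adjoint weights that depend linearly on the parameters, the cost of not knowing the parameters can be made additive. The ST-WRGI algorithm achieves this with one sweep per step. For $\kappa\ge600$ and $\varepsilon\le1/\kappa$, Theorem 3 gives the exact order of the deterministic worst-case cost.

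These are results on operation counts in exact arithmetic. The constant $\nu_0$ obtained from the proof is very large, the algorithm stores all previous directions, and no numerical experiments have been made. The algorithm returns the solution, but it does not certify a globally optimal parameter vector. Corollary 2 assumes a contraction in norm, and it does not cover step sizes for which only the spectral radius is small.

Several questions remain. It is not known to us whether randomized algorithms can beat Equation (17), whether short recurrences can attain it, or what the optimal cost is when the parameters enter nonlinearly.
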